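# A Short Convergence Proof for Over-the-Air Federated Learning with Implicit Gossiping

Claude

*Autonomous unpublished manuscript*

## Abstract

FedOAG, due to Xiang, Michelusi, Eldar and Su, trains a non-convex model over noisy uplinks whose activation probabilities are unknown, unequal and time-varying. Its original analysis expands products of random mixing matrices and regroups gradients by random transmission times. We give an elementary proof that needs neither device. It charges the receiver noise once, to a potential function of the whole network, and bounds that charge by a scalar recursion. The proof uses the original assumptions, gives smaller constants, and allows learning rates larger by a factor proportional to the number of devices. The original statement needs one correction: it omits a heterogeneity term of second order in the learning rate, and a two-device example shows that it is false without this term. We prove the corrected theorem in full, and the uncorrected inequality under an explicit additional condition. The rate $\mathcal O(1/\sqrt T)$ is unaffected.

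## 1 Introduction

In over-the-air (OTA) federated learning, devices transmit simultaneously and the server observes a noisy sum of their messages. Devices in a deep fade stay silent, which can tilt training toward those with good channels. FedOAG [1] counters this by letting silent devices continue to train and by returning the aggregate only to the devices that transmitted.

The main theorem of [1] concerns $m$ devices that take $s$ local steps per round with learning rate $\eta$. With the parameters defined in Sections 3–5, write
$$
\epsilon\triangleq\eta sL,\qquad \theta\triangleq1-\sqrt\rho,\qquad \nu\triangleq\frac{d\sigma_z^2(\sigma^2+G_{\max}^2)}{c^2\gamma^2m}.
$$
Theorem 1 of [1] asserts that, whenever
$$
\epsilon\le\frac{\theta}{632\,m(\kappa+1)\sqrt{\beta^2+1}},\tag{1}
$$
the average $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x^t)\|^2$ is at most
$$
R\triangleq\frac{6(F(x^0)-F^*)}{\eta sT}+\frac{216\rho\epsilon^2\sigma^2}{\theta^2}+36\epsilon(\kappa^2L^2+1)(\sigma^2+\zeta^2)+73\epsilon\nu.\tag{2}
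$$
Here $\kappa$ is the local-step constant of [1, Lemma 3]. We need only that $\kappa\ge0$, and that $\kappa=1$ when $s=2$.

Much of the work in [1] goes into the receiver noise. Its amplitude is the largest accumulated update among the active devices, so it depends both on the past trajectory and on the current mixing matrix. Our observation is that its *total energy across the network* is easy to bound. If $k$ devices are active, the server divides the noise by $k$ and sends it to $k$ devices. The energy is therefore proportional to a maximum of $k$ squared norms divided by $k$, which is at most their average. A suitable potential makes this energy the only noise quantity that we need.

**Contributions.**

- We prove the convergence theorem from a one-round inequality and a scalar recursion, without invoking any lemma of [1] or any general convergence theorem. Condition (1) is relaxed to $\epsilon\le\theta/(5\sqrt{\beta^2+1})$.
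- Our bound is at most $R+24\rho\epsilon^2\zeta^2/\theta^2$. It is at most $R$ itself if $\zeta=0$ or $\rho\epsilon\le\theta^2$. The latter covers every learning rate in (1) once $mc^2\ge1/316$.
- We show that (1) alone does not imply the bound $R$, and that the added term is necessary up to its numerical constant.

**Organization.** Section 2 discusses earlier analyses. Sections 3 and 4 recall the model and the algorithm. Section 5 proves the theorem, Section 6 gives the counterexample, and Section 7 concludes.

**Notation.** Vector norms are Euclidean, $\mathbf 1$ is the all-one vector, and $J=\mathbf 1\mathbf 1^\top/m$. A matrix $Y=[y_1,\dots,y_m]\in\mathbb R^{d\times m}$ has mean column $\bar y$, and we set
$$
\|Y\|_m^2\triangleq\frac1m\sum_{i=1}^m\|y_i\|^2,\qquad V(Y)\triangleq\|Y(I-J)\|_m^2=\|Y\|_m^2-\|\bar y\|^2.
$$
Thus $V$ is the consensus error. It is a convex quadratic form.

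## 2 Related Work

The only earlier analysis of FedOAG that we know is [1]. It extends the analysis of postponed broadcast over noiseless links by Xiang et al. [2]. Table 1 lists what our proof replaces.

| Task | Proof in [1] | This paper |
|---|---|---|
| Consensus error | Unrolled matrix products and double sums of cross terms | One use of convexity |
| Unsent updates | Look-ahead times, reordered sums, two staleness moments | $D_t\le\sqrt{1-c}\,D_{t-1}+K$ |
| Receiver noise | Separate estimates for the mean and the consensus error | One energy estimate |
| Dependence between noise and mixing | Matrix factorization and a case analysis | Noise is averaged out first |

*Table 1: The steps of the two proofs.*

Several of our tools are established. Koloskova et al. [3, Lemmas 11 and 12] analyze decentralized SGD by pairing a descent inequality with a consensus recursion, and steps (ii) and (iii) of our Lemma 4 follow that pattern. Their theorem does not cover FedOAG, because it has no receiver noise and requires an unbiased gradient at each step. Adding a consensus penalty to the objective to form a potential is also standard; see [4] for a recent instance. Lemma 1 is the contraction estimate for randomized gossip of Boyd et al. [5]. Lemma 3 is a coarser form of a lemma of Su et al. [6]. We prove both here.

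We treat the unsent update as the memory of an error-feedback method, and bound it in the manner of Stich et al. [7]. Wen et al. [8] use such a memory for OTA learning with truncated channel inversion. Larsson and Michelusi [9] use root-mean-square recursions for strongly convex problems with noisy links. Finally, lower bounds caused by heterogeneous data are known for decentralized SGD [3], and our example exhibits the same drift under the assumptions of [1].

What we add is the reduction of FedOAG's noise to its total energy, the bound on that energy, and the resulting sharper and corrected theorem.

## 3 Problem Formulation

**Federated Learning System.** The goal is to minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_{\xi}[\ell_i(x;\xi)]$ is the possibly non-convex objective of device $i$. The minimum value $F^*$ is finite.

**Communication Channel Model.** Downlinks are error-free. A device transmits in round $t$ if the magnitude of its fading coefficient reaches a fixed threshold. Let $\mathcal A^t$ be the set of these devices, and let $p_i^t=\mathbb P\{i\in\mathcal A^t\}$.

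**Assumption 1 (Uplink Activation).** The events $\{i\in\mathcal A^t\}$ are mutually independent, and all $p_i^t\ge c$ for some $c\in(0,1]$.

**Over-the-Air Computation.** Active devices invert their channels and scale their messages by $\gamma>0$. The server receives the sum plus noise $z^t\sim\mathcal N(0,\sigma_z^2I)$.

Let $\mathcal F^t$ be generated by the rounds before $t$. As in [1], the set $\mathcal A^t$ is independent of $\mathcal F^t$ and the samples of round $t$ taken together, and $z^t$ is independent of all of these.

## 4 Algorithm: FedOAG

### 4.1 Overview

All devices start from $x_i^0=x^0$. In round $t$, device $i$ draws one sample $\xi_i^t$ and computes
$$
x_i^{(t,0)}=x_i^t,\qquad x_i^{(t,k+1)}=x_i^{(t,k)}-\eta\nabla\ell_i(x_i^{(t,k)};\xi_i^t),\qquad \tilde x_i^t=x_i^{(t,s)}.
$$
Its unsent update is $\Delta_i^t=(\tilde x_i^t-r_i^t)/\eta$, where $r_i^t$ is the last model it received from the server, initially $x^0$.

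The active devices send their updates normalized by $B_t=\max_{i\in\mathcal A^t}\|\Delta_i^t\|$, with $0/0=0$. The server undoes the scaling, adds back the stored models $r_i^t$, and obtains
$$
x^{t+1}=\frac1{|\mathcal A^t|}\sum_{i\in\mathcal A^t}\tilde x_i^t+\frac{\eta B_t}{\gamma|\mathcal A^t|}z^t.
$$
Active devices set $x_i^{t+1}=x^{t+1}$, and the others set $x_i^{t+1}=\tilde x_i^t$. No aggregation takes place if $\mathcal A^t$ is empty.

Denote the first gradient and the average gradient of the round by
$$
u_i^t\triangleq\nabla\ell_i(x_i^t;\xi_i^t),\qquad g_i^t\triangleq\frac1s\sum_{k=0}^{s-1}\nabla\ell_i(x_i^{(t,k)};\xi_i^t).
$$
If $i\in\mathcal A^{t-1}$, then $x_i^t=r_i^t$. Otherwise $x_i^t=\tilde x_i^{t-1}$ and $r_i^t=r_i^{t-1}$. Hence
$$
\Delta_i^0=-sg_i^0,\qquad \Delta_i^t=\mathbb I\{i\notin\mathcal A^{t-1}\}\,\Delta_i^{t-1}-sg_i^t\quad(t\ge1).\tag{3}
$$

### 4.2 Implicit Gossiping

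Let $W^t\in\mathbb R^{m\times m}$ be the matrix that averages the coordinates in $\mathcal A^t$ and leaves the others unchanged. It is an orthogonal projection that fixes $\mathbf 1$. Collect the vectors $x_i^t,u_i^t,g_i^t$ as the columns of $X^t,U^t,G^t$. One round then reads
$$
X^{t+1}=\tilde X^tW^t+N^t,\qquad \tilde X^t=X^t-\eta sG^t.\tag{4}
$$
Column $i$ of $N^t$ equals $\eta B_tz^t/(\gamma|\mathcal A^t|)$ if $i\in\mathcal A^t$, and is zero otherwise.

Following [1], let $\rho\triangleq\max_t\lambda_2(\mathbb E[(W^t)^2])$, where $\lambda_2$ is the second largest eigenvalue. For $m=1$, set $\rho=0$.

**Lemma 1 (Mixing).** *For every fixed $Y$, the matrix $YW^t$ has mean column $\bar y$, and $\mathbb E\,V(YW^t)\le\rho V(Y)$.*

*Proof.* The first claim follows from $W^t\mathbf 1=\mathbf 1$. For the second, $YW^t(I-J)=Y(I-J)W^t$. Each row $v$ of $Y(I-J)$ is orthogonal to $\mathbf 1$, a top eigenvector of $\mathbb E[(W^t)^2]$. So $\mathbb E\|vW^t\|^2=v\,\mathbb E[(W^t)^2]v^\top\le\rho\|v\|^2$. Sum over the rows. ∎

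**Lemma 2 (Ergodicity).** *Under Assumption 1, $\rho\le1-c^2$, and hence $\theta\ge c^2/2>0$.*

*Proof.* Let $v\in\mathbb R^m$ be orthogonal to $\mathbf 1$. For nonempty $\mathcal A^t$,
$$
v^\top(I-W^t)v=\frac1{|\mathcal A^t|}\sum_{i<j:\ i,j\in\mathcal A^t}(v_i-v_j)^2.
$$
Each pair is active with probability at least $c^2$. The left side thus has expectation at least $\frac{c^2}m\sum_{i<j}(v_i-v_j)^2=c^2\|v\|^2$. Finally, $(W^t)^2=W^t$. ∎

## 5 Convergence Analysis

### 5.1 Assumptions and Preliminaries

The remaining hypotheses are also those of [1].

**Assumption 2 (Smoothness).** Every $\nabla\ell_i(\cdot\,;\xi)$ is $L$-Lipschitz. Consequently, so are $\nabla F_i$ and $\nabla F$.

**Assumption 3 (Bounded Variance).** $\mathbb E[u_i^t\mid\mathcal F^t]=\nabla F_i(x_i^t)$ and $\mathbb E[\|u_i^t-\nabla F_i(x_i^t)\|^2\mid\mathcal F^t]\le\sigma^2$.

**Assumption 4 (Bounded Heterogeneity).** $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$ for all $x$.

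**Assumption 5 (Bounded True Gradient).** $\|\nabla F_i(x)\|\le G_{\max}$ for all $i$ and $x$.

Throughout this section, Assumptions 1–5 hold and
$$
\epsilon=\eta sL\le\frac{\theta}{5\sqrt{\beta^2+1}}.\tag{5}
$$
Condition (1) implies (5), and (5) implies $\epsilon\le1/5$.

**Lemma 3 (Local Steps).** *$\|g_i^t-u_i^t\|\le\epsilon\|u_i^t\|$, and therefore $\|g_i^t\|^2\le\frac32\|u_i^t\|^2$.*

*Proof.* The gradients $v_k=\nabla\ell_i(x_i^{(t,k)};\xi_i^t)$ satisfy $\|v_{k+1}-v_k\|\le\eta L\|v_k\|$. For $k<s$, this gives first $\|v_k\|\le e^\epsilon\|v_0\|\le2\|v_0\|$, and then $\|v_k-v_0\|\le2k\eta L\|v_0\|$. Average over $k=0,\dots,s-1$. The second claim follows from $(6/5)^2\le3/2$. ∎

By Lemma 3, (3) and (4), all iterates are square-integrable, so the expectations below are finite.

### 5.2 Convergence Results

We track the potential
$$
\Phi(Y)\triangleq F(\bar y)+\lambda V(Y),\qquad\lambda\triangleq\frac{2\epsilon L}{\theta}.
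$$
The weight $\lambda$ is large enough for mixing to absorb the error caused by disagreement among devices. By (5), it is also at most $L/2$, so that $\Phi$ is $L$-smooth in the norm $\|\cdot\|_m$.

**Lemma 4 (Descent Lemma).** *With $\omega\triangleq\epsilon^2(1+3\rho/\theta^2)$,*
$$
\mathbb E\,\Phi(X^{t+1})-\mathbb E\,\Phi(X^t)\le\eta s\Big(-\frac14\mathbb E\|\nabla F(\bar x^t)\|^2+\epsilon\sigma^2+\omega(\sigma^2+2\zeta^2)\Big)+\frac L2\mathbb E\|N^t\|_m^2.
$$

*Proof.* Drop the index $t$ and put $a=\nabla F(\bar x)$.

*(i) Communication.* Expand $\Phi(\tilde XW+N)$ around $\tilde XW$. The term linear in $N$ has mean zero, because $z$ is centered and independent of $(\tilde X,\mathcal A,B)$. The remainder is at most $\frac L2\|\bar n\|^2+\lambda V(N)\le\frac L2\|N\|_m^2$. Since $W$ is independent of $\tilde X$, Lemma 1 gives
$$
\mathbb E\,\Phi(X^{t+1})\le\mathbb E\Big[F(\bar x-\eta s\bar g)+\lambda\rho V(\tilde X)+\frac L2\|N\|_m^2\Big].\tag{6}
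$$

*(ii) Consensus.* As $\sqrt\rho+\theta=1$, convexity of the quadratic form $V$ gives
$$
\rho V(\tilde X)\le\sqrt\rho\,V(X)+\frac\rho\theta V(\eta sG).
$$
By Lemma 3, $V(G)\le\frac32\|U\|_m^2$. Multiplying by $\lambda$, we get
$$
\lambda\rho V(\tilde X)-\lambda V(X)\le\eta s\Big(-2L^2V(X)+\frac{3\rho\epsilon^2}{\theta^2}\|U\|_m^2\Big).\tag{7}
$$

*(iii) Objective.* Write $\bar g=b+w$, where $w=\frac1m\sum_i(u_i-\nabla F_i(x_i))$. Assumption 3 gives $\mathbb E\langle a,w\rangle=0$ and $\mathbb E\|w\|^2\le\sigma^2$. Moreover,
$$
b-a=\frac1m\sum_i(g_i-u_i)+\frac1m\sum_i\big(\nabla F_i(x_i)-\nabla F_i(\bar x)\big),
$$
so $\frac12\|b-a\|^2\le\epsilon^2\|U\|_m^2+L^2V(X)$. Using smoothness and then $\frac\epsilon2\|\bar g\|^2\le\frac12\|b\|^2+\epsilon\|w\|^2$,
$$
\begin{aligned}
\frac{\mathbb E[F(\bar x-\eta s\bar g)-F(\bar x)]}{\eta s}
&\le\mathbb E\Big[-\langle a,\bar g\rangle+\frac\epsilon2\|\bar g\|^2\Big]\\
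&\le\mathbb E\Big[-\frac12\|a\|^2+\frac12\|b-a\|^2\Big]+\epsilon\sigma^2\\
&\le\mathbb E\Big[-\frac12\|a\|^2+L^2V(X)+\epsilon^2\|U\|_m^2\Big]+\epsilon\sigma^2.
\end{aligned}\tag{8}
$$

*(iv) Summation.* By (6)–(8), the expected increment of $\Phi$ is at most
$$
\eta s\,\mathbb E\Big[-\frac12\|a\|^2-L^2V(X)+\omega\|U\|_m^2+\epsilon\sigma^2\Big]+\frac L2\mathbb E\|N\|_m^2.
$$
Assumption 4 is equivalent to $\frac1m\sum_i\|\nabla F_i(x)\|^2\le(\beta^2+1)\|\nabla F(x)\|^2+\zeta^2$. Together with Assumptions 2 and 3, it gives
$$
\mathbb E\|U\|_m^2\le\sigma^2+2\zeta^2+2\,\mathbb E\big[(\beta^2+1)\|a\|^2+L^2V(X)\big].
$$
Since $\theta^2+\rho\le1$, condition (5) yields $\omega(\beta^2+1)\le3/25<1/8$. After substitution, the coefficient of $\|a\|^2$ is at most $-1/4$ and that of $V(X)$ is negative. ∎

Only the noise energy remains to be bounded.

**Lemma 5 (Receiver Noise).** *For every $t$, $\ \mathbb E\|N^t\|_m^2\le6\eta^2s^2\nu$.*

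*Proof.* Let $D_t=\max_i(\mathbb E\|\Delta_i^t\|^2)^{1/2}$ and $K^2=\frac32s^2(\sigma^2+G_{\max}^2)$. Lemma 3 and Assumptions 3 and 5 give $\mathbb E\|sg_i^t\|^2\le K^2$. The indicator in (3) is independent of $\Delta_i^{t-1}$, so Minkowski's inequality gives
$$
D_0\le K,\qquad D_t\le\sqrt{1-c}\,D_{t-1}+K\le(1-c/2)D_{t-1}+K.
$$
By induction, $D_t\le2K/c$. Next, $N^t=0$ if $\mathcal A^t$ is empty, and otherwise
$$
\|N^t\|_m^2=\frac{\eta^2\|z^t\|^2}{\gamma^2m}\cdot\frac{B_t^2}{|\mathcal A^t|}\le\frac{\eta^2\|z^t\|^2}{\gamma^2m}\cdot\frac1{|\mathcal A^t|}\sum_{i\in\mathcal A^t}\|\Delta_i^t\|^2.
$$
The noise $z^t$, the set $\mathcal A^t$ and the family $(\Delta_i^t)_i$ are mutually independent. Given $\mathcal A^t$, the right side therefore has expectation at most $\eta^2d\sigma_z^2D_t^2/(\gamma^2m)\le6\eta^2s^2\nu$. ∎

**Theorem 1.** *Under Assumptions 1–5 and condition (5), for every $T\ge1$,*
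$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2\le\frac{4(F(x^0)-F^*)}{\eta sT}+4\epsilon\sigma^2+4\epsilon^2\Big(1+\frac{3\rho}{\theta^2}\Big)(\sigma^2+2\zeta^2)+12\epsilon\nu.\tag{9}
$$
*With $R$ as in (2), the right side is at most $R+24\rho\epsilon^2\zeta^2/\theta^2$. It is at most $R$ if $\zeta=0$ or $\rho\epsilon\le\theta^2$.*

*Proof.* Insert Lemma 5 into Lemma 4 and sum over $t$. Since $\Phi(X^0)=F(x^0)$ and $\Phi(X^T)\ge F^*$, division by $\eta sT/4$ gives (9).

As $\epsilon\le1/5$, the two middle terms of (9) total at most
$$
5\epsilon(\sigma^2+\zeta^2)+\frac{12\rho\epsilon^2\sigma^2}{\theta^2}+\frac{24\rho\epsilon^2\zeta^2}{\theta^2}.
$$
Comparing with (2) term by term proves the second claim. If $\zeta=0$ or $\rho\epsilon\le\theta^2$, the last summand is at most $24\epsilon\zeta^2$, and $5+24\le36$ proves the third. ∎

The learning rate chosen in [1, Corollary 1] corresponds to $\epsilon=\sqrt{ms/T}$. Substituting it into (9) gives the following rate.

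**Corollary 1.** *Under Assumptions 1–5, let $\eta=\sqrt m/(L\sqrt{sT})$ and $T\ge25ms(\beta^2+1)/\theta^2$. Then*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2\le{}&\frac{4L(F(x^0)-F^*)}{\sqrt{msT}}+4\sigma^2\sqrt{\frac{ms}T}+4\Big(1+\frac{3\rho}{\theta^2}\Big)(\sigma^2+2\zeta^2)\frac{ms}T\\
&+\frac{12d\sigma_z^2(\sigma^2+G_{\max}^2)}{c^2\gamma^2}\sqrt{\frac s{mT}}.
\end{aligned}
$$

**Remark 1.**

**On the original statement.** Theorem 1 implies [1, Theorem 1] on its entire parameter range, once $\sigma^2$ is replaced by $\sigma^2+\zeta^2$ in the second term of (2). No replacement is needed if $mc^2\ge1/316$, because (1) and Lemma 2 then give $\epsilon\le\theta/(632m)\le\theta c^2/2\le\theta^2$. The term is lost in the last step of the proof of the consensus lemma of [1], where the summand $3\zeta^2$ in the bound on the local gradients is dropped. The noiseless counterpart [2, Lemma 4] retains it.

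**On linear speedup.** We have not assumed that different devices sample independently. If they do so given $\mathcal F^t$, then $\mathbb E\|w\|^2\le\sigma^2/m$ in step (iii), and $4\epsilon\sigma^2$ in (9) becomes $4\epsilon\sigma^2/m$. Every term of order $T^{-1/2}$ in Corollary 1 then scales as $1/\sqrt{mT}$. This supplies the speedup in $m$ that [1] leaves for future work. We make no such claim about $s$.

## 6 A Two-Device Counterexample

### 6.1 Setup

Take $m=2$, $d=1$, $s=2$, $x^0=0$, exact gradients and $\sigma_z=0$. Let $\psi(x)=\max\{-3,\min\{x,3\}\}$, and define the objectives, up to constants, by
$$
F_1'(x)=\psi(x-1),\qquad F_2'(x)=\tfrac12\psi(x+2).
$$
Assumptions 2–5 hold with $L=1$, $\sigma=\beta=0$ and $\zeta=G_{\max}=3$. The function $F$ is convex and $F'(x)=3x/4$ on $[-2,1]$, so $F(x^0)=F^*$.

Let $p_i^t=c$ and $q=c^2$. Then $W^t=J$ with probability $q$ and $W^t=I$ otherwise, so $\rho=1-q$ and $\theta\ge q/2$. Fix $r\in(0,10^{-5}]$ and set $\eta=rq$. Since $\kappa=1$ and $\epsilon=2rq\le4r\theta$, condition (1) holds. Moreover,
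$$
R=1296\,rq,\qquad\frac{\rho\epsilon^2\zeta^2}{\theta^2}\le144\,r^2.\tag{10}
$$

### 6.2 Result

**Proposition 1.** *For every sufficiently small $c>0$,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E|F'(\bar x^t)|^2\ge\frac{r^2}9.
$$

*Proof.* Local steps and averaging preserve $[-2,1]$, on which both derivatives are affine. Put $\alpha_1=1-(1-\eta)^2$ and $\alpha_2=1-(1-\eta/2)^2$. In one round, the means $\mu_i=\mathbb E\,x_i^t$ evolve by
$$
\tilde\mu_1=\mu_1+\alpha_1(1-\mu_1),\qquad\tilde\mu_2=\mu_2-\alpha_2(\mu_2+2),\qquad\mu_i^+=(1-q)\tilde\mu_i+q\,\frac{\tilde\mu_1+\tilde\mu_2}2.
$$
This map is a contraction in the maximum norm, so the means converge to its fixed point. Adding and subtracting the two fixed-point equations gives
$$
\alpha_1(1-\mu_1)=\alpha_2(\mu_2+2)=:\delta,\qquad\mu_1-\mu_2=\frac{2(1-q)\delta}q.
$$
Hence $\delta=3\big/\big(\alpha_1^{-1}+\alpha_2^{-1}+2(1-q)/q\big)$.

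Now let $q\to0$ with $r$ fixed. Then $\eta/\alpha_1\to1/2$, $\eta/\alpha_2\to1$ and $\delta/\eta\to6/(3+4r)$. It follows that
$$
\mu_1\to\frac{4r}{3+4r},\qquad\mu_2\to-\frac{8r}{3+4r},\qquad\Big|F'\Big(\frac{\mu_1+\mu_2}2\Big)\Big|\to\frac{3r}{2(3+4r)}>\frac r3.
$$
Since $F'$ is linear on $[-2,1]$, Jensen's inequality gives $\mathbb E|F'(\bar x^t)|^2\ge|F'(\mathbb E\,\bar x^t)|^2$. The claim follows. ∎

By (10), $R\to0$ as $c\to0$, whereas the lower bound stays at $r^2/9$. The bound $R$ therefore fails for small $c$ and large $T$. Because $r$ may be arbitrarily small, no change of the numerical constants in (1) and (2) repairs it. The lower bound is at least $\frac1{1296}\rho\epsilon^2\zeta^2/\theta^2$, so the term added in Theorem 1 has the right order.

The failure does not rely on a noiseless receiver. Fix $c$ and $T$ with a strict violation, and write $z^t$ as $\sigma_z$ times a standard Gaussian. The iterates are continuous in $\sigma_z$ and $F'$ is bounded. By dominated convergence, the violation persists for small $\sigma_z>0$.

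## 7 Conclusion

The convergence of FedOAG follows from a one-round inequality for a smooth potential and a uniform bound on the energy of the receiver noise. This argument removes the factor $m$ from the learning-rate condition and restores a heterogeneity term that the theorem cannot do without. Assumption 5 is used only to bound the constant $K$ in Lemma 5, so an attempt to drop it can concentrate on that recursion.
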